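# Dimension-free uniform convergence for log-concave dependent samples

Claude

*Autonomous unpublished manuscript*

*Abstract:* Generalisation bounds for arbitrary Vapnik-Chervonenkis (VC) classes are available when the examples are weakly dependent in total variation. This excludes many basic models of correlated high-dimensional data, in which no two examples are nearly independent. We prove that uniform convergence holds whenever the joint law of the sample is smooth and strongly log-concave. For $n$ examples, condition number $K$ and VC dimension $d$, the rate is $\sqrt{Kd/n}$, with no logarithmic factor and no dependence on the dimension of the examples. Empirical risk minimisation attains this rate, and no learner can improve it in the worst case. The result extends to real-valued classes, to fast rates, and to noisy Lipschitz images of Gaussian vectors. For Gaussian samples the smallest eigenvalue enters only through its logarithm, and a class of VC dimension at most two shows that it cannot be ignored.

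*Keywords:* VC dimension, dependent data, log-concavity, Rao-Blackwellisation, Maurey-Pisier inequality

## 1 Introduction

Learning from dependent data has a long history. For time series, one divides a $\beta$-mixing sequence into blocks that are nearly independent in total variation (Yu, 1994; Mohri and Rostamizadeh, 2009). For networks, Dagan et al. (2019) use Dobrushin's condition, which bounds the total variation influence of the examples on each other. They prove that VC classes are learnable under it, and ask whether uniform convergence holds. A recent preprint (arXiv:2612.24970) obtains uniform convergence and optimal agnostic learning in that setting.

However, total variation is poorly suited to continuous data. Network autoregression is one of the motivating models of Dagan et al. (2019, Section 3), yet with Gaussian noise the influence between any two interacting examples is 1, its largest possible value. Averaging the influences does not help in high dimension, where a tiny correlation in each coordinate makes a pair of examples almost perfectly distinguishable from an independent pair.

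Without total variation, much less is known. Adams and Nobel (2010) prove uniform convergence for VC classes under ergodic sampling, but without a rate. Dehling and Taqqu (1989) and Arcones (1994) treat stationary Gaussian sequences, for half-lines and under bracketing conditions respectively. Bracketing numbers are not controlled by the VC dimension. Bobkov and Götze (2010) allow joint laws that satisfy a log-Sobolev inequality, and obtain the rate $n^{-1/3}$, up to logarithms, for half-lines. This leaves open the Euclidean counterpart of the question of Dagan et al.: *does the VC bound survive when the examples are weakly correlated, but far from independent in total variation?* We know of no dimension-free bound for general VC classes, even for Gaussian samples whose covariance matrix has condition number 2.

We answer the question for all smooth, strongly log-concave laws. Let the joint density of the $n$ examples be proportional to $e^{-V}$, with $aI\preceq\nabla^2V\preceq bI$, and let $K=b/a$. We show that every class $\mathcal F$ of VC dimension $d$ satisfies, with probability at least $1-\delta$,

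$$
\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\big(f(Z_i)-Ef(Z_i)\big)\Big|\le C\sqrt{\frac{K\,(d+\log(1/\delta))}{n}} .
$$

Here and below, $C$ and $c$ denote positive absolute constants. The functions need no regularity, and the sample needs no ordering, sparsity or stationarity. The order $\sqrt{Kd/n}$ is optimal.

The proof combines three established techniques. Conditioning on a noisy copy of the data makes the joint law well conditioned (Eldan, 2013; Lee et al., 2021). Averaging over random training-test splits, which is the subsampling Rao-Blackwellisation of Sanguiao Sande and Zhang (2020), lets us replace the sample total by a prediction of the test total from the training set. This prediction is a smooth function of the training data, however irregular the class may be. The Maurey-Pisier inequality (Pisier, 1986) then bounds its fluctuation by a Gaussian process, for which it is enough to compare variances.

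Section 2 treats Gaussian samples, and Section 3 treats general log-concave samples. Section 4 gives two lower bounds. Section 5 notes what remains open.

## 2 Gaussian dependence

### 2.1 Set-up

Let $X=(X_1,\dots,X_n)$ be a random vector with blocks $X_i\in\mathbb R^{p_i}$, of arbitrary finite dimensions. The examples are $Z_i=\varphi_i(X_i)$, for arbitrary measurable maps $\varphi_i$ into a common space. An example may contain a label, and independent label noise can be generated from extra coordinates of $X_i$.

Let $P_n$ be the empirical measure of the examples, and let $P=EP_n$. When the examples have a common marginal law, it is $P$. For a countable, uniformly bounded class $\mathcal F$ of measurable functions, let

$$
D(\mathcal F)=\sup_{f\in\mathcal F}|P_nf-Pf| .
$$

For a random vector $U=(U_f)_{f\in\mathcal F}$ and $q\ge1$, write $\|U\|_q=(E\sup_f|U_f|^q)^{1/q}$. For a scalar variable, this is the usual $L^q$ norm. With $v_i=(f(Z_i))_{f\in\mathcal F}$ and $S=\sum_iv_i$, we have $\|D(\mathcal F)\|_q=\|S-ES\|_q/n$.

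For a probability measure $Q$, let $\mathbb G_Q$ be the centred Gaussian process on $\mathcal F$ with covariance $Q(ff')$. Define

$$
w_q(Q)=\|\mathbb G_Q\|_q,\qquad \Gamma_q=\sup_Qw_q(Q),\qquad \sigma(Q)^2=\sup_{f\in\mathcal F}Q(f^2).
$$

Approximating $Q$ by empirical measures shows that $\Gamma_1$ is the smallest constant such that the Gaussian complexity of $\mathcal F$ on any $m$ points is at most $\Gamma_1/\sqrt m$, for all $m$ (cf. Giné and Zinn, 1991). Gaussian concentration (e.g. Boucheron et al., 2013) gives

$$
w_q(Q)\le w_1(Q)+C\sqrt q\,\sigma(Q). \tag{1}
$$

If $\mathcal F$ is $\{0,1\}$-valued with VC dimension at most $d$, where $d\ge1$, then the entropy integral of Dudley (1967) and the packing bound of Haussler (1995) give

$$
w_1(Q)\le C\,\sigma(Q)\sqrt{d\log\big(e/\sigma(Q)^2\big)} . \tag{2}
$$

In particular, $\Gamma_q\le C\sqrt{d+q}$ for such a class.

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of everything else. A standard normal variable is a uniform sign times an independent variable with mean $\sqrt{2/\pi}$. Jensen's inequality, given $X$, therefore yields

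$$
\Big\|\sum_i\varepsilon_iv_i\Big\|_q\le\sqrt{\pi n/2}\;\|w_q(P_n)\|_q , \tag{3}
$$

whatever the dependence between the examples.

By monotone convergence, it suffices to prove the upper bounds for finite subclasses. We therefore take $\mathcal F$ to be finite in their proofs, while $\sigma$ continues to refer to the original class. For $\gamma\in\mathbb R^{\mathcal F}$, let $f_\gamma=\sum_f\gamma_ff$. The letters $G$ and $\xi$ denote standard Gaussian vectors.

### 2.2 Fluctuation of smooth predictors

Call $Y$ an *$L$-Lipschitz Gaussian image* if it has the law of $T(G)$, for some $L$-Lipschitz map $T$ between Euclidean spaces.

The Maurey-Pisier inequality (Pisier, 1986, Theorem 2.2) states that every Lipschitz map $\Psi$ into $\mathbb R^{\mathcal F}$ satisfies

$$
\|\Psi(G)-E\Psi(G)\|_q\le\frac\pi2\,\|\Psi'(G)\,G'\|_q ,
$$

where $\Psi'$ is the Jacobian and $G'$ is an independent copy of $G$. It turns a bound for one function at a time into a bound for the whole class.

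***Proposition*** Let $Y$ be an $L$-Lipschitz Gaussian image in $\mathbb R^k$, and let $m:\mathbb R^k\to\mathbb R^{\mathcal F}$ be continuously differentiable. Suppose that a constant $\beta$ and a probability kernel $Q_y$ satisfy

$$
|\nabla\langle\gamma,m\rangle(y)|^2\le\beta^2\,Q_y(f_\gamma^2)\qquad\text{for all }y\text{ and }\gamma. \tag{4}
$$

Then

$$
\|m(Y)-Em(Y)\|_q\le\frac\pi2\,L\beta\,\|w_q(Q_Y)\|_q . \tag{5}
$$

*Proof:* Write $Y=T(G)$ and $\Psi=m\circ T$. By (4), $\Psi$ is Lipschitz. Condition on $G$, at which $T$ is almost surely differentiable. The vector $\Psi'(G)G'$ is then centred Gaussian, and its inner product with $\gamma$ has variance

$$
|T'(G)^\top\nabla\langle\gamma,m\rangle(Y)|^2\le L^2\beta^2Q_Y(f_\gamma^2).
$$

Its covariance matrix is thus dominated by that of $L\beta\,\mathbb G_{Q_Y}$. Hence the latter has the law of $\Psi'(G)G'$ plus an independent centred Gaussian vector. By Jensen's inequality, the conditional $q$-norm of $\Psi'(G)G'$ is at most $L\beta\,w_q(Q_Y)$. The Maurey-Pisier inequality now gives (5). $\square$

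Notice that the measures $Q_y$ may be nearly singular with respect to each other. The proof never compares two of them, which is why the dimension does not appear.

The simplest application is to Gaussian smoothing. For $t>0$, let

$$
m^{(t)}(y)=\Big(\sum_iE\,f\big(\varphi_i(y_i+t\xi_i)\big)\Big)_{f\in\mathcal F}. \tag{6}
$$

With $h_i=f_\gamma(\varphi_i(y_i+t\xi_i))$, the $i$th block of $\nabla\langle\gamma,m^{(t)}\rangle(y)$ is $E(h_i\xi_i)/t$. Bessel's inequality gives $|E(h_i\xi_i)|^2\le Eh_i^2$. Thus (4) holds with $\beta^2=n/t^2$, where $Q_y$ is the average of the laws of $\varphi_i(y_i+t\xi_i)$.

**Example: Common factor** Let $n\ge2$, $K>1$, and

$$
X_i=\xi_i+\sqrt{(K-1)/n}\;\xi_0, \tag{7}
$$

where $\xi_0,\dots,\xi_n\in\mathbb R^p$ are independent. The covariance matrix of $X$ has eigenvalues $1$ and $K$. For $i\ne j$, the statistic $\langle X_i,X_j\rangle/p$ tends to $(K-1)/n$ as $p\to\infty$, whereas it would tend to $0$ under independence. The total variation distance of every pair from independence therefore tends to 1.

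Nevertheless, the examples are independent given $\xi_0$, so symmetrisation and (3) give $\|S-E(S\mid\xi_0)\|_q\le\sqrt{2\pi n}\,\Gamma_q$. We can bound $E(S\mid\xi_0)-ES$ by (5) and (6), with $t=1$ and $L^2=K-1$. It follows that

$$
\|D(\mathcal F)\|_q\le\Big(\sqrt{2\pi}+\frac\pi2\sqrt{K-1}\Big)\frac{\Gamma_q}{\sqrt n}\qquad\text{for every }p .
$$

### 2.3 General covariance

Affine transformations of a block can be absorbed into $\varphi_i$. For a Gaussian sample we may therefore assume that each $X_i$ is standard Gaussian.

***Theorem 1:*** Let $X$ be Gaussian with standard Gaussian blocks and covariance $\Sigma$, where $\lambda I\preceq\Sigma\preceq\Lambda I$ and $\lambda>0$. Let $J=\max\{1,\lceil\log_2(1/\lambda)\rceil\}$. Then, for all $q\ge1$,

$$
\|D(\mathcal F)\|_q\le5J\,\Gamma_q\sqrt{\Lambda/n} .
$$

*Proof:* The matrix $\Sigma_0=(\Sigma-2^{-J}I)/(1-2^{-J})$ has identity diagonal blocks and satisfies $0\preceq\Sigma_0\preceq2\Lambda I$. Let $Y^{(1)},\dots,Y^{(J)}$ be independent $N(0,\Sigma_0)$ vectors, independent of $\xi$. We may write

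$$
X=R_J+2^{-J/2}\xi,\qquad R_l=\sum_{k=1}^l2^{-k/2}Y^{(k)} .
$$

Given $Y^{(1)},\dots,Y^{(l)}$, the block $X_i$ is Gaussian with mean $(R_l)_i$ and covariance $2^{-l}I$. The blocks may still be dependent, but this does not affect the expectation of a sum. Hence

$$
M_l:=E\big(S\mid Y^{(1)},\dots,Y^{(l)}\big)=m^{(t)}(R_l)\qquad\text{with }t=2^{-l/2},
$$

and $M_0=ES$. Apply (5) given $Y^{(1)},\dots,Y^{(l-1)}$, with $L^2=2^{1-l}\Lambda$ and $\beta^2=2^ln$, to obtain

$$
\|M_l-M_{l-1}\|_q\le\frac\pi2\sqrt{2\Lambda n}\;\Gamma_q .
$$

Given all the $Y^{(l)}$, the examples are independent, so symmetrisation and (3) give $\|S-M_J\|_q\le\sqrt{2\pi n}\,\Gamma_q$. The result follows by summation, since $\Lambda\ge1$ and $\pi/\sqrt2+\sqrt{2\pi}<5$. $\square$

**Example: Vector autoregression** Let $X_{i+1}=AX_i+e_{i+1}$ be a stationary Gaussian autoregression, normalised so that $\mathrm{Cov}(X_i)=I$. Suppose $\|A^\tau\|_{op}\le1/4$. Each of the $\tau$ subsequences with spacing $\tau$ has covariance between $I/3$ and $5I/3$. Applying Theorem 1 to each subsequence gives $ED(\mathcal F)\le C\sqrt{\tau d/n}$ for a class of VC dimension $d$. By contrast, the $\beta$-mixing time in dimension $p$ grows like $\log p$, already for $A=I/2$.

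**Example: Long memory** Let the coordinates of $X_i$ be independent fractional Gaussian noises with Hurst index $H\in(1/2,1)$. The spectral density is bounded away from zero, and the correlations up to lag $n$ sum to $O(n^{2H-1})$. Theorem 1 gives $ED(\mathcal F)\le C_H\sqrt d\,n^{H-1}$. The rate of Dehling and Taqqu (1989) for half-lines thus holds for every VC class, in every dimension.

## 3 Log-concave dependence

The last step of Theorem 1 uses an independent noise component of the sample. A log-concave vector need not have one. In this section a random training-test split takes its place.

### 3.1 Regular samples

A law is *$a$-strongly log-concave* if its density is $e^{-a|x|^2/2}$ times a log-concave function. We use three classical properties of such a law.

- Its marginals are $a$-strongly log-concave (Prékopa, 1973).
- It is an $a^{-1/2}$-Lipschitz Gaussian image (Caffarelli, 2000).
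- It satisfies the Poincaré inequality $\mathrm{Var}(\psi)\le a^{-1}E|\nabla\psi|^2$ for Lipschitz $\psi$ (Brascamp and Lieb, 1976).

Below, each $V_i:\mathbb R^{p_i}\to(-\infty,\infty]$ is a closed convex function whose domain has non-empty interior. It need not be smooth, so hard constraints on the examples are allowed. The interaction $W$ is twice continuously differentiable on the whole space.

We call a law *nearly product* if, for some vector $y$, its density is proportional to

$$
\exp\Big(-\frac12|x-y|^2-W(x)-\sum_iV_i(x_i)\Big),\qquad\text{where }\sup_x\|\nabla^2W(x)\|_{op}\le\frac14 . \tag{8}
$$

Such a law is $\frac34$-strongly log-concave. Conditioning on some of the blocks leaves the others nearly product. The name refers to the Hessian only, since the law can be far from every product measure in total variation.

For $\kappa\ge1$, we call the sample *$\kappa$-regular* if it can be written as $Z_i=\varphi_i(X_i)$, where $X$ has the law (8) given $Y=y$, and $Y$ is a $\sqrt\kappa$-Lipschitz Gaussian image. The functions $W$ and $V_i$ do not depend on $y$.

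***Proposition*** Let $Z_i=\varphi_i(X_i)$.

(i) Let $X$ have density proportional to $\exp(-W(x)-\sum_iV_i(x_i))$, with $\|\nabla^2W\|_{op}\le b$ everywhere for some $b>0$. If $X$ is an $L$-Lipschitz Gaussian image, the sample is $(1+4bL^2)$-regular. In particular, if $X$ is $a$-strongly log-concave, the sample is $\kappa$-regular with

$$
\kappa=1+4b/a . \tag{9}
$$

(ii) Let $X=T(G)+t\xi$, where $T$ is $L$-Lipschitz, $t>0$, and $\xi$ is independent of $G$. Then the sample is $\max\{1,L^2/t^2\}$-regular.

*Proof:* For (i), let $\widetilde X=2\sqrt b\,X$, and absorb the rescaling into the $\varphi_i$. The interaction of $\widetilde X$ has Hessian norm at most $1/4$. Let $Y=\widetilde X+\xi$, with $\xi$ independent of $X$. Then $Y$ is a $\sqrt{1+4bL^2}$-Lipschitz Gaussian image, and Bayes' formula gives (8) for $\widetilde X$. Caffarelli's theorem gives (9). For (ii), take $\widetilde X=X/t$, $Y=T(G)/t$ and $W=V_i=0$. $\square$

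**Example: Network autoregression** Let $X=AX+\xi$, where $\|A\|_{op}\le\alpha<1$. Part (i) applies with $L=1/(1-\alpha)$ and $b=(1+\alpha)^2$. The matrix $A$ may be dense and have entries of either sign.

**Example: Dobrushin's condition in Euclidean form** Let each $V_i$ be 1-strongly convex. Suppose that $\sum_j\sup_x\|\nabla_i\nabla_jW(x)\|_{op}\le\alpha$ for every $i$, where $0<\alpha<1$. This is a standard sufficient criterion for the condition of Dobrushin (1970), with influences measured in Wasserstein distance. It implies $\|\nabla^2W\|_{op}\le\alpha$, so (9) holds with $b=\alpha$ and $a=1-\alpha$. Hence $\kappa\le4/(1-\alpha)$.

### 3.2 Training-test split

Split $\{1,\dots,n\}$ into a training set $s_1$ and a test set $s_2$. We first show that the best prediction of any test statistic is smooth in the training data.

***Proposition*** Let $X$ be nearly product, and let $h$ be a bounded measurable function of $X_{s_2}$. Then $\mu(u)=E(h\mid X_{s_1}=u)$ has a continuously differentiable version on the whole space, with

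$$
|\nabla\mu(u)|^2\le\frac1{12}\mathrm{Var}(h\mid X_{s_1}=u). \tag{10}
$$

*Proof:* For every $u$, take the conditional density of $X_{s_2}$ at $z$ to be proportional to

$$
\exp\Big(-\frac12|z-y_{s_2}|^2-W(u,z)-\sum_{i\in s_2}V_i(z_i)\Big).
$$

Locally uniformly in $u$, we have $|W(u,z)|\le|z|^2/8+O(1+|z|)$ and $|\nabla_uW(u,z)|=O(1+|z|)$. Each $V_i$ has an affine lower bound. We may therefore differentiate under the integral sign. For a unit vector $e$, this gives

$$
\langle e,\nabla\mu(u)\rangle=-\mathrm{Cov}\big(h,\ \langle e,\nabla_uW(u,X_{s_2})\rangle\ \big|\ X_{s_1}=u\big).
$$

The second argument of the covariance is a $\frac14$-Lipschitz function of $X_{s_2}$. By the Poincaré inequality, its conditional variance is at most $\frac43\cdot\frac1{16}=\frac1{12}$. The Cauchy-Schwarz inequality gives (10). $\square$

Next we bound the variance of a sum, by the random partition argument of Bradley (1992).

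***Proposition*** If $X$ is nearly product and $h_1,\dots,h_n$ are bounded and measurable, then

$$
\mathrm{Var}\Big(\sum_ih_i(X_i)\Big)\le2\sum_i\mathrm{Var}\big(h_i(X_i)\big). \tag{11}
$$

*Proof:* Let $H_1$ and $H_2$ be the sums of $h_i(X_i)$ over $s_1$ and $s_2$. By (10) and the Poincaré inequality for the marginal law of $X_{s_1}$,

$$
\mathrm{Var}\big(E(H_2\mid X_{s_1})\big)\le\frac43\cdot\frac1{12}\,E\,\mathrm{Var}(H_2\mid X_{s_1})\le\frac19\mathrm{Var}(H_2).
$$

Since $H_1$ is a function of $X_{s_1}$, it follows that

$$
\mathrm{Cov}(H_1,H_2)\le\frac13\sqrt{\mathrm{Var}(H_1)\mathrm{Var}(H_2)}\le\frac16\big(\mathrm{Var}(H_1)+\mathrm{Var}(H_2)\big).
$$

This also holds when either set is empty.

Let $\nu=\mathrm{Var}(\sum_ih_i)$ and $\nu_0=\sum_i\mathrm{Var}(h_i)$. Now assign each index to $s_1$ or $s_2$ by a fair coin. Averaged over the split, the covariance is $(\nu-\nu_0)/4$, and each of the two variances is $(\nu+\nu_0)/4$. Thus $\nu-\nu_0\le(\nu+\nu_0)/3$, which is (11). $\square$

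### 3.3 Rao-Blackwellisation

We state the main theorem in a form that also allows localisation. The choice $A=\Gamma_q$, $B=0$ is always available.

***Theorem 2:*** Let the sample be $\kappa$-regular, and let $q\ge2$. Suppose $A,B\ge0$ satisfy $w_q(Q)\le A+B\sigma(Q)$ for every probability measure $Q$. Then

$$
\|D(\mathcal F)\|_q\le7\sqrt{\kappa/n}\,\big(A+B\,\|\sigma(P_n)\|_q\big).
$$

*Proof:* Let $\omega=A+B\|\sigma(P_n)\|_q$. Suppose $Q=E(P_n\mid\mathcal G)$, where $\mathcal G$ is generated by $Y$ and any subset of the blocks. Then $\sigma(Q)^2\le E(\sigma(P_n)^2\mid\mathcal G)$. Since conditional expectation contracts $L^{q/2}$, we have

$$
\|w_q(Q)\|_q\le\omega . \tag{12}
$$

Let $s_1=\{i:\varepsilon_i=1\}$ and $s_2=\{i:\varepsilon_i=-1\}$. Let $S_1$ and $S_2$ be the sums of $v_i$ over these sets. For each fixed split, define

$$
U_\varepsilon=E(S_1-S_2\mid Y,X_{s_1}),\qquad R_\varepsilon=E(S_2\mid Y,X_{s_1})-E(S_2\mid Y).
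$$

As $S_1$ is a function of $X_{s_1}$, we have $U_\varepsilon+R_\varepsilon=S_1-E(S_2\mid Y)$. Let $E_\varepsilon$ denote the average over splits, with $(X,Y)$ held fixed. Since $E_\varepsilon S_1=E_\varepsilon S_2=S/2$, we obtain the identity

$$
S-ES=2E_\varepsilon U_\varepsilon+2E_\varepsilon R_\varepsilon+\big(E(S\mid Y)-ES\big). \tag{13}
$$

We bound the three terms in turn.

First, $U_\varepsilon$ is a conditional expectation of $\sum_i\varepsilon_iv_i$. Jensen's inequality, (3) and (12) give

$$
\|E_\varepsilon U_\varepsilon\|_q\le\Big\|\sum_i\varepsilon_iv_i\Big\|_q\le\sqrt{\pi n/2}\;\omega .
$$

Second, fix a split. If either set is empty, then $R_\varepsilon=0$. Otherwise condition on $Y=y$, and let

$$
m(u)=E(S_2\mid Y=y,X_{s_1}=u),\qquad Q_u=E(P_n\mid Y=y,X_{s_1}=u).
$$

Apply (10), and then apply (11) to the conditional law of $X_{s_2}$, which is nearly product. This gives

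$$
|\nabla\langle\gamma,m\rangle(u)|^2\le\frac2{12}\sum_{i\in s_2}\mathrm{Var}\big(f_\gamma(Z_i)\mid Y=y,X_{s_1}=u\big)\le\frac n6\,Q_u(f_\gamma^2).
$$

Given $Y=y$, the vector $X_{s_1}$ is $\frac34$-strongly log-concave, so it is a $\sqrt{4/3}$-Lipschitz Gaussian image. Apply (5) conditionally, integrate its $q$th power over $y$, and use (12). We obtain

$$
\|R_\varepsilon\|_q\le\frac\pi2\sqrt{\frac43}\sqrt{\frac n6}\;\omega\le\frac34\sqrt n\;\omega .
$$

By Minkowski's inequality, the same bound holds for $E_\varepsilon R_\varepsilon$.

Third, let $m(y)=E(S\mid Y=y)$ and $Q_y=E(P_n\mid Y=y)$, both defined for every $y$ by (8). Differentiation under the integral sign gives

$$
\nabla\langle\gamma,m\rangle(y)=\mathrm{Cov}\big(\langle\gamma,S\rangle,X\mid Y=y\big).
$$

By the Poincaré inequality, $\mathrm{Var}(\langle e,X\rangle\mid Y=y)\le4/3$ for every unit vector $e$. Hence, by Cauchy-Schwarz and (11),

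$$
|\nabla\langle\gamma,m\rangle(y)|^2\le\frac43\mathrm{Var}\big(\langle\gamma,S\rangle\mid Y=y\big)\le\frac{8n}3\,Q_y(f_\gamma^2).
$$

Now (5) and (12) give

$$
\|E(S\mid Y)-ES\|_q\le\frac\pi2\sqrt{8\kappa n/3}\;\omega\le2.6\sqrt{\kappa n}\;\omega .
$$

Substituting the three bounds in (13), and using $\kappa\ge1$, we have

$$
\|S-ES\|_q\le\big(\sqrt{2\pi}+1.5+2.6\sqrt\kappa\big)\sqrt n\;\omega\le7\sqrt{\kappa n}\;\omega .\qquad\square
$$

### 3.4 Learning rates

Suppose $|f|\le1$ for all $f\in\mathcal F$. Apply Theorem 2 with $B=0$ and $q=2+\log(1/\delta)$. By (1) and Markov's inequality, with probability at least $1-\delta$,

$$
D(\mathcal F)\le C\sqrt{\kappa/n}\,\Big(\Gamma_1+\sqrt{\log(e/\delta)}\Big). \tag{14}
$$

Thus every distribution-free Gaussian complexity bound of order $m^{-1/2}$ carries over, with effective sample size $n/\kappa$. For VC classes we also recover the relative deviation bound.

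***Theorem 3:*** Let the sample be $\kappa$-regular. Let $\mathcal F$ be $\{0,1\}$-valued with VC dimension $d\ge1$, and suppose $n\ge\kappa d$. For $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:

$$
D(\mathcal F)\le C\sqrt{\frac{\kappa\,(d+\log(1/\delta))}n}, \tag{15}
$$

$$
|P_nf-Pf|\le C\big(\sqrt{\Delta\,Pf}+\Delta\big)\ \text{ for all }f\in\mathcal F,\qquad\Delta=\frac\kappa n\Big(d\log\frac{en}{\kappa d}+\log\frac1\delta\Big). \tag{16}
$$

*Proof:* The bound (15) follows from (14) and (2).

For (16), fix $r\in(0,1]$ and $q\ge2$. Let $\mathcal F_r=\{f\in\mathcal F:Pf\le r\}$, let $D_r=D(\mathcal F_r)$, and let $\ell=d\log(e/r)+q$. The function $u\sqrt{\log(e/u^2)}$ is increasing on $(0,1]$, and is therefore at most $(u+\sqrt r)\sqrt{\log(e/r)}$. By (1) and (2), Theorem 2 applies to $\mathcal F_r$ with $A=C\sqrt{r\ell}$ and $B=C\sqrt\ell$. For this class, $\sigma(P_n)^2\le r+D_r$. Hence

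$$
\|D_r\|_q\le C\sqrt{\kappa\ell/n}\,\big(\sqrt r+\|D_r\|_q^{1/2}\big),
$$

which implies $\|D_r\|_q\le C\big(\sqrt{r\kappa\ell/n}+\kappa\ell/n\big)$.

Take $r_j=2^{-j}$ for $0\le j\le j_0=\lceil\log_2(n/(\kappa d))\rceil$, and take $q=2+\log((j_0+1)/\delta)$. Then $\kappa\ell/n\le C\Delta$ for each $r_j$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$
D_{r_j}\le C\big(\sqrt{r_j\Delta}+\Delta\big)\qquad\text{for all }j\le j_0 .
$$

Since $r_{j_0}\le\Delta$, every $f$ belongs to some $\mathcal F_{r_j}$ with $r_j\le\max\{2Pf,\Delta\}$. This proves (16). $\square$

Apply Theorem 3 to the 0-1 losses of a class of classifiers with VC dimension $d$. The excess risk under $P$ of any empirical risk minimiser is at most twice the bound (15). Any classifier in the class that makes no training error has risk at most $C\Delta$. The learner needs no knowledge of the dependence.

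## 4 Lower bounds

### 4.1 The condition number

By (9) and (15), the excess risk is $O(\sqrt{Kd/n})$ whenever $aI\preceq\nabla^2V\preceq KaI$. The common factor model (7) shows that this cannot be improved.

***Theorem 4:*** Let $K\ge1$ and $Kd\le n$. For every learner, possibly randomised or improper, there is a sample $Z_i=\varphi(X_i)$ with identical marginals, where $X$ is Gaussian with condition number $K$, on which its expected excess risk over the homogeneous half-spaces of $\mathbb R^d$ is at least $c\sqrt{Kd/n}$.

*Proof:* Let $X_i=(U_i,g_i)$, where the $U_i\in\mathbb R^d$ follow (7) and the $g_i$ are independent standard normal variables, independent of the $U_i$. For $\theta\in\mathbb R^d$, let example $i$ have label $\chi_i=\mathrm{sign}(g_i)$ and feature vector $\chi_i(\theta+U_i)$.

Given its label $\chi$, a feature vector has the marginal law $N(\chi\theta,s^2I)$, where $s^2=1+(K-1)/n\in[1,2]$. The best half-space thus has risk $\Phi(-|\theta|/s)$, where $\Phi$ is the standard normal distribution function.

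Give $\theta$ the prior $N(0,\tau^2I)$, with $\tau^2=K/n$. The sample is equivalent to $(\theta+U_i)_{i\le n}$ together with independent signs. In each coordinate, the all-ones vector is an eigenvector of the covariance of $(U_i)_{i\le n}$, with eigenvalue $K$. The likelihood therefore has precision $n/K$ in each coordinate of $\theta$. It follows that the posterior is $N(\hat\theta,\tau^2I/2)$, where $\hat\theta\sim N(0,\tau^2I/2)$.

Given the sample, a new feature vector with label $\chi$ has the law $N(\chi\hat\theta,(s^2+\tau^2/2)I)$. Every classifier thus has posterior expected risk at least $\Phi(-|\hat\theta|/s)$. The excess risk, averaged over the prior, is at least

$$
E\big(\Phi(t)-\Phi(t/\sqrt2)\big),\qquad t=\tau|G|/s,\quad G\sim N(0,I_d).
$$

The event $\sqrt d/2\le|G|\le2\sqrt d$ has probability at least an absolute constant. On this event, $\tau\sqrt{d/8}\le t\le2$, so the integrand is at least $c\tau\sqrt d$. Some value of $\theta$ attains at least the average. $\square$

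### 4.2 The need for smoothness

In Theorem 1, the variance of $P_nf$ for a single $f$ can be bounded in terms of $\Lambda$ alone. One might therefore expect $\lambda$ to be unnecessary there, and $b$ to be unnecessary in (9). The following construction, which works in the manner of secret sharing, rules this out.

***Theorem 5:*** For every $n\ge3$, there is a sample as in Theorem 1, with $\Lambda=3$ and $\log(1/\lambda)\le Cn^2\log n$, and a $\{0,1\}$-valued class $\mathcal F$ of VC dimension at most 2, such that $D(\mathcal F)\ge0.9$ with probability at least $0.9$.

*Proof:* Let $\eta=1/(100n)$ and $h=\eta/(200n^n)$. We construct blocks $\bar X_1,\dots,\bar X_n$ in order. Each block has one standard normal coordinate of its own. For each triple $i<j<k$, take a further independent standard Gaussian vector $\zeta_{ijk}$ of the same dimension as $\bar X_i$. Place $\zeta_{ijk}$ in a slot of block $j$, and $\zeta_{ijk}+\eta\bar X_i$ in a slot of block $k$. Any two blocks then determine every block that precedes both.

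Each block has at most $n-2$ slots for each earlier block, so the total dimension is at most $n^n$. Let $X=\bar X+h^{n+1}\xi$, with $\xi$ independent of $\bar X$.

We first check the covariance. Let $X^0$ be the vector obtained in place of $\bar X$ when $\eta=0$. It uses each underlying normal variable at most twice, and at most once within a block. Its generating matrix therefore has norm at most $\sqrt2$, with orthonormal rows in each block.

We have $\bar X=X^0+\eta N\bar X$, where $N$ copies each block into fewer than $n^2$ distinct slots, so that $\|N\|_{op}\le n$. Thus $\|(I-\eta N)^{-1}-I\|_{op}\le1/99$. The generating matrices of $X$ and $X^0$ differ in norm by at most $\sqrt2/99+h^{n+1}\le0.02$. Hence

$$
0.98^2I\preceq\mathrm{Cov}(X_i)\preceq1.02^2I,\qquad h^{2n+2}I\preceq\mathrm{Cov}(X)\preceq1.44^2I .
$$

After standardising the blocks, we may take $\Lambda=3$ and $\lambda=h^{2n+2}/2$.

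Next we define the examples and the class. Let $[\,\cdot\,]_i$ round each coordinate to the nearest multiple of $h^i$, and let $Z_i=(i,[X_i]_i)$. For $i<j<k$, define

$$
T_{ijk}(z_j,z_k)=\big[\,(z_k^{ijk}-z_j^{ijk})/\eta\,\big]_i ,
$$

where the superscript selects the slot belonging to the triple. Let $\mathcal F$ consist of the indicators of all sets $\{(1,z_1),\dots,(n,z_n)\}$, with each $z_i$ on the $i$th grid, such that

$$
z_i=T_{ijk}(z_j,z_k)\qquad\text{for all }i<j<k. \tag{17}
$$

If three points lie in one such set, they have distinct indices $i<j<k$. By (17), every set in the class that contains the last two also contains the first. Thus no three points are shattered.

Each coordinate of $X$ has density at most $1/2$, so $Pf\le h/2$ for all $f\in\mathcal F$. It remains to show that the sample satisfies (17) with probability at least $0.9$, since some $f\in\mathcal F$ then has $P_nf=1$.

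Except with probability $n^nh^2$, all coordinates of $\xi$ are at most $1/h$ in absolute value. In that case, for every $i<j<k$, the vector that is rounded in $T_{ijk}([X_j]_j,[X_k]_k)$ differs from $X_i$ in each coordinate by at most

$$
\frac{h^j/2+h^k/2+2h^n}{\eta}+h^n\le\frac{4h^{i+1}}\eta .
$$

So (17) holds unless a coordinate of some $X_i$ lies this close to a rounding boundary.

The values of a unimodal density bounded by $1/2$, on any grid of spacing $h^i$, sum to at most $2h^{-i}$. Each coordinate is therefore this close to a boundary with probability at most $16h/\eta$. The total probability of failure is at most $n^n(h^2+16h/\eta)\le17/200<0.1$. $\square$

The standardised vector in Theorem 5 is $\frac13$-strongly log-concave. Strong log-concavity alone therefore does not give dimension-free uniform convergence, and some power of $\log(1/\lambda)$ is needed in Theorem 1.

## 5 Summary remarks

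We have shown that the VC bound holds for smooth, strongly log-concave dependent samples in any dimension. The effective sample size is $n$ divided by the condition number, and this is optimal for agnostic learning. The examples do not have to be nearly independent in total variation.

Three questions are not settled here. First, Theorems 1 and 5 leave the best power of $\log(1/\lambda)$ undetermined, between $1/4$ and $1$. Second, our bounds require $\Gamma_1<\infty$, so they do not cover classes whose worst-case Gaussian complexity decays more slowly than $m^{-1/2}$. Finally, a contracting non-linear autoregression with Gaussian innovations is a Lipschitz Gaussian image, and is therefore covered when it is observed with independent Gaussian noise. We do not know whether a dimension-free bound holds when it is observed exactly.
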